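# The exact price of data-driven bandwidths for kernel estimators in the uniform norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how closely the data can imitate the bandwidth that minimizes the uniform error, bias included, of a kernel estimator. No smoothness is required of the target. For a kernel $K$ with one bandwidth per coordinate, we construct a location-dependent bandwidth whose error is almost surely at most $1+\|K\|_1+o(1)$ times the minimal error, and a global bandwidth with factor $1+2\|K\|_1$. In every dimension $p\ge2$, the resulting constants 2 and 3 for nonnegative kernels are optimal, the first among all estimators. The constant $1+\|K\|_1$ is also optimal for the usual fourth-order kernel in dimensions two and three. For the univariate local linear estimator with unknown design and a log-concave kernel, the optimal factor is 2, and it remains 2 under any Hölder smoothness below two.

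*Key words:* bandwidth selection, oracle inequality, exact constant, uniform norm, kernel estimation, local linear estimator, uniform law of the logarithm.

## 1. Introduction

Consider independent copies $(X_i,Y_i)$, $i\ge1$, of a pair $(X,Y)$ with values in $\mathbb R^p\times\mathbb R$. Write $f$ for the density of $X$, $m(x)=\mathbb E[Y|X=x]$, and $r=mf$. For $h\in(0,\infty)^p$, put $v(h)=h_1\cdots h_p$ and $K_h(x)=K(x/h)/v(h)$, the division being coordinatewise. The kernel estimator of $r$ is
$$\hat r_{n,h}(x)=\frac1n\sum_{i=1}^nY_iK_h(x-X_i).$$
When $Y=1$, it is the kernel density estimator. We write $\|\cdot\|_U$ for the supremum norm over $U$, and omit $U$ when it is the whole space. The assumptions used in Section 2 are:

**(F.1)** $Y$ is bounded, and $f$ is bounded with compact support;

**(F.2)** $\sigma^2(x):=f(x)\mathbb E[Y^2|X=x]$ is continuous on $\mathbb R^p$ and not identically zero;

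**(K.1)** $K$ is Lipschitz, vanishes outside $[-1,1]^p$, and has integral one.

We set $A=\|K\|_1$. Some statements also need

**(K.2)** $K$ is even and nonnegative.

Fix $0<\theta\le1/(10p)$, as small as desired. The admissible bandwidths are
$$\mathcal H_n=\{h\in(0,n^{-\theta}]^p:\ v(h)\ge n^{\theta-1}\}.$$
The grid $\mathcal G_n$ consists of the $h\in\mathcal H_n$ for which every $\log h_i$ is an integer multiple of $2^{-\lceil2\log_2\log n\rceil}$, where $\log_2$ is the binary logarithm. We put
$$s_n(h)=\Big\{\frac{\log n}{nv(h)}\Big\}^{1/2}.$$

**Remark 1.1** Polynomial ranges such as $\mathcal H_n$ are customary in bandwidth selection; see Härdle and Marron [15]. Each $h\in\mathcal H_n$ has a neighbour $\bar h\in\mathcal G_n$ with $|\bar h_i/h_i-1|\le C(\log n)^{-2}$ for all $i$. We take $\bar h=h$ if $h\in\mathcal G_n$.

The random part of the uniform error has order $s_n(h)$, and its exact constant is known. See Einmahl and Mason [8], Deheuvels and Mason [5] and, for derivatives and local polynomial fits, Blondin [1]. Versions that are uniform in the bandwidth appear in [9] and [20]. These laws are meant to guide the choice of $h$, and [1] derives an optimal theoretical bandwidth from them. That formula presupposes two derivatives. Without such an assumption, how close to the smallest uniform error can one come?

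For squared integrated error, the factor is 1 (Stone [19], Härdle and Marron [15]). In $L_1$, Devroye and Lugosi [6] achieved 3. In the uniform norm, exact minimax constants are known for a given smoothness class [16, 17], and adaptive procedures attain optimal rates [11, 13, 18]. Two results in Gaussian white noise are closest to our question. Goldenshluger and Lepski [13] obtain $3+2A$ times the smallest sum of the bias and a majorant of the noise, and they observe that their rule gives $1+2A$ when there is no noise. Goldenshluger [12] selects among fixed functions with factor 3, plus a remainder that can be large and that he shows to be unavoidable in general. To our knowledge, the optimal factor relative to the actual uniform error of the best bandwidth was not known for any kernel.

Our purpose is to find this factor. Section 2 treats $\hat r_{n,h}$ with vector bandwidths. Section 3 treats the local linear estimator of [1], where the constant in the law of the logarithm is what makes the lower bound sharp. Section 4 contains the proofs. The main difficulty in several dimensions is that two windows may cross in a region containing no observations. One then cannot check which estimator is right at a point where they disagree. We get around this by showing that averaging the bias, while leaving the noise unchanged, cannot asymptotically increase the uniform error.

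## 2. Exact constants for vector bandwidths

Set
$$L_n(h)=\|\hat r_{n,h}-r\|,\qquad L_n^*=\min_{h\in\mathcal G_n}L_n(h).$$
Thus the oracle knows $r$ and chooses its bandwidth after seeing the sample.

*The procedure.* Let $N_k=\lfloor\exp(k^{7/8})\rfloor$. For $N_{k+1}\le n<N_{k+2}$, put
$$N=N_k,\qquad \eta=(\log N)^{-1/7}\sim k^{-1/8},\qquad g_h=\hat r_{N,h}.$$
The indices $N<i\le N_{k+1}$ form the *validation block*. Its size and $n-N$ both have order $\eta N$.

For distinct $h,h'\in\mathcal G_n$, let $x_{hh'}=x_{h'h}$ maximize $|g_h-g_{h'}|$. Let $T_{hh'}$ be the average, over the validation block, of
$$Y_i\,(K_h+K_{h'}-K_h*K_{h'})(x_{hh'}-X_i).\tag{2.1}$$
Define the radii
$$\rho_h=\sqrt\eta\,s_n(h)+\max_{h'\ne h}\Big\{|g_h(x_{hh'})-T_{hh'}|-\sqrt\eta\,s_n(h')\Big\}_+.\tag{2.2}$$
The global bandwidth $\hat h_n$ minimizes $\rho_h$ over $\mathcal G_n$. For the local bandwidth, put $\tilde g=\min_{h\in\mathcal G_n}(g_h+\rho_h)$ and let $\hat h_n(x)$ minimize $|\hat r_{n,h}(x)-\tilde g(x)|$ over $h\in\mathcal H_n$. We write $\hat r_n^{\rm loc}(x)=\hat r_{n,\hat h_n(x)}(x)$. No feature of the distribution has to be known.

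**Theorem 2.1** *Under (F.1–2) and (K.1), almost surely,*
$$\limsup_{n\to\infty}\frac{\|\hat r_n^{\rm loc}-r\|}{L_n^*}\le1+A,\qquad \limsup_{n\to\infty}\frac{L_n(\hat h_n)}{L_n^*}\le1+2A.$$
*Under (K.2), the constants are 2 and 3, and $L_n^*$ may be replaced by $\inf_{h\in\mathcal H_n}L_n(h)$.*

**Remark 2.1** Comparing two candidates on fresh data, where they differ most, follows [6] and [12]. The auxiliary kernels $K_h*K_{h'}$ are those of [13]. The intersection of intervals behind $\tilde g$ goes back to Goldenshluger and Nemirovski [14]. Bousquet, Kane and Moran [2] used lower estimates of distances to pass from 3 to 2 for finitely many distributions in total variation. What is new in the upper bound is the use of (2.1) in place of the unobservable $r(x_{hh'})$, which is justified by Lemma 3(b) below.

*Lower bounds.* Fix a smooth density $f_0$ supported in a compact cube. Let $\mathcal C^\beta$ be the closure of the smooth functions on that cube in the Hölder norm of order $\beta$, which is the uniform norm if $\beta=0$. Let $\mathcal M_\beta=\{\psi\in\mathcal C^\beta:\sup|\psi|<1\}$. We use two models indexed by $\psi\in\mathcal M_\beta$:

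- the *binary model*, where $f=f_0$, $Y\in\{-1,1\}$ and $m=\psi$;
- the *density model*, where $Y=1$ and $f$ is proportional to $(1+\psi)f_0$.

Both satisfy (F.1–2). A property holds for *generic* $\psi$ if it holds on a dense $G_\delta$ set, which may depend on the procedure considered. Finally, put
$$\kappa(K)=\sup\{K*w(0):\ w\text{ Borel},\ \|w\|\le1,\ \|w-K*w\|\le1\}.$$
Clearly $1\le\kappa(K)\le A$.

**Theorem 2.2** *Assume (K.1), $p\ge2$ and $0\le\beta\le\theta/4$. The following hold in either model.*

*(i) For any estimators $\tilde r_n$ and generic $\psi\in\mathcal M_\beta$,*
$$\limsup_{n\to\infty}\|\tilde r_n-r\|/L_n^*\ge1+\kappa(K)\quad\text{almost surely.}$$

*(ii) For any data-driven bandwidths $\tilde h_n\in\mathcal H_n$ and generic $\psi\in\mathcal M_\beta$,*
$$\limsup_{n\to\infty}L_n(\tilde h_n)/L_n^*\ge3\quad\text{almost surely.}$$

**Corollary 2.1** *Let $p\ge2$ and assume (K.1).*

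*(i) If $K\ge0$, the smallest factor valid for all distributions satisfying (F.1–2) is exactly 2 for arbitrary estimators, and exactly 3 for global bandwidths.*

*(ii) Let $K(x)=\prod_iK_0(x_i)$, where $K_0$ is even with integral one, nonnegative on $[-t_0,t_0]$ and nonpositive elsewhere, for some $t_0\ge1/2$. If $A\le2$, the smallest factor for arbitrary estimators is exactly $1+A$.*

For example, the fourth-order kernel $K_0(t)=\frac{15}{32}(1-t^2)_+(3-7t^2)$ has $t_0=\sqrt{3/7}$ and $\|K_0\|_1=\frac{24}7\sqrt{3/7}-1$. The exact factor is approximately $2.549$ for $p=2$ and $2.928$ for $p=3$. So the dependence on $\|K\|_1$ is a feature of the problem and not of the method.

**Remark 2.2** Theorem 2.1 also holds for a partial derivative $D^{\mathbf j}r$, provided that $r$ has continuous derivatives and $K$ has Lipschitz derivatives up to order $|\mathbf j|$. One applies $D^{\mathbf j}$ to the estimators and to the kernel in (2.1), and multiplies $s_n(h)$ by $\prod_ih_i^{-j_i}$. The proof is the same, with $H=D^{\mathbf j}K$ in Lemmas 1 and 3.

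## 3. The exact constant for the local linear estimator

We now take $p=1$ and estimate $m$ itself, the design density being unknown. Let $I\subset I_1\subset J\subset J'$ be compact intervals, each in the interior of the next. Assumptions (F.1–2) are replaced by:

**(F.3)** $Y$ is bounded, and $f$ is continuous and positive on $J'$;

**(F.4)** $\mathrm{Var}[Y|X=x]$ is bounded away from zero on some subinterval of $I$.

The local linear estimator $\hat m_{n,h}(x)$ is the intercept $a_0$ in the minimization of
$$\sum_{i=1}^n\{Y_i-a_0-a_1(X_i-x)\}^2K_h(X_i-x).$$
In this section $L_n(h)=\|\hat m_{n,h}-m\|_J$ and $L_n^*=\inf_{h\in\mathcal H_n}L_n(h)$. The oracle is assessed on $J$, which may be arbitrarily close to $I$, in order to avoid edge effects.

We run the procedure of Section 2 on $I_1$, with $\hat m$ in place of $\hat r$ and one further change. For $h<h'$, let $Q\subset I_1$ be an interval of length $\eta h$ containing $x_{hh'}$, and set
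$$T_{hh'}=T_{h'h}=g_h(x_{hh'})+\text{average of }\{Y_i-g_h(X_i)\},\tag{3.1}$$
the average being over the validation indices with $X_i\in Q$. An empty average is zero. This defines $\hat h_n$ and $\hat m_n^{\rm loc}(x)=\hat m_{n,\hat h_n(x)}(x)$.

**Theorem 3.1** *Under (F.3–4) and (K.1–2), almost surely,*
$$\limsup_{n\to\infty}\frac{\|\hat m_n^{\rm loc}-m\|_I}{L_n^*}\le2,\qquad\limsup_{n\to\infty}\frac{\|\hat m_{n,\hat h_n}-m\|_I}{L_n^*}\le3.$$

Not even continuity of $m$ is needed. Replacing $Y$ by $\mathbb 1\{Y\le t\}$ gives the same result for the conditional distribution function at a fixed $t$.

**Theorem 3.2** *Let $K$ be log-concave and satisfy (K.1–2), and let $0\le\beta<2$. Let $X$ be uniform on $J'$ and $Y\in\{-1,1\}$. Define $\mathcal M_\beta$ on $J'$, and let $\mathcal O$ be its open subset of functions taking both signs in the interior of $I$. For any estimators $\tilde m_n$ and generic $m\in\mathcal O$,*
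$$\limsup_{n\to\infty}\|\tilde m_n-m\|_I/L_n^*\ge2\quad\text{almost surely.}$$

This covers the Epanechnikov, triangular, biweight and tricube kernels. As soon as the two derivatives behind the plug-in formula are weakened to any smaller Hölder exponent, the full factor 2 must be paid.

**Remark 3.1** For global bandwidths, two constants remain undetermined. In the setting of Theorem 3.2, the optimal one lies in $[2,3]$. For signed kernels in Section 2 with $p\ge2$, it lies in $[3,1+2A]$.

## 4. Proofs

Throughout, $n$ is large, $s=s_n(h)$, and $c,C$ are positive constants that may change from line to line. All $o(\cdot)$ terms are uniform in bandwidths and locations. We put $b_h=K_h*r-r$.

Call an event attached to the block index $k$ *rare* if its probability is at most $Ce^{-c/\eta}$. The lattices defining the grids are nested, so the sets $\mathcal G_n$ with $N_{k+1}\le n<N_{k+2}$ have at most $k^C$ points altogether. By the Borel–Cantelli lemma over $k$, we may therefore discard a bounded number of rare events for each pair of grid points.

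### 4.1. The noise

For a Lipschitz function $H$ with compact support, put
$$Z_{l,h}(x)=\frac1l\sum_{i=1}^l\big\{Y_iH_h(x-X_i)-\mathbb E[YH_h(x-X)]\big\}.$$
Unless stated otherwise, $H=K$. In this subsection we need only that $Y$ is bounded and vanishes when $X$ is outside a compact set on which $f$ is bounded.

**Lemma 1** *With probability at least $1-n^{-2}$,*
$$\|Z_{l,h}\|\le Cs,\qquad|Z_{l,h}(x)-Z_{l,h'}(x')|\le C\eta s,\qquad\|Z_{n,h}-Z_{N,h}\|\le C\sqrt\eta\,s,$$
*for $l\in\{N,n\}$ and all $h,h'\in\mathcal H_n$ and $x,x'$ such that $|h_i-h_i'|\le\eta h_i$ and $|x_i-x_i'|\le\eta h_i$ for every $i$.*

*Proof.* Write $v=v(h)$. The summands in $Z_{l,h}(x)$ are bounded by $C/v$ and have variance at most $C/v$. For the increment, these bounds become $C\eta/v$ and $C\eta^2/v$. Also, $Z_{n,h}-Z_{N,h}$ equals $(N/n-1)Z_{N,h}$ plus $n^{-1}$ times a sum of $O(\eta n)$ of the original summands. Since $s$ is polynomially small, Bernstein's inequality gives each bound at fixed arguments, with failure probability below any prescribed power of $1/n$. All the expressions are Lipschitz in their arguments, with constants polynomial in $n$. A union bound over a polynomial grid completes the proof. $\square$

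The next lemma uses Lindeberg's method with a smoothed maximum, as in Chatterjee [3] and Chernozhukov, Chetverikov and Kato [4].

**Lemma 2** *Let $u=1/(Nv(h))$. Let $\zeta_1,\dots,\zeta_N$ be i.i.d. centred vectors in $\mathbb R^d$, $d\le N^C$, with $|\zeta_{1j}|\le Cu$ and $\mathbb E\zeta_{1j}^2\le Cu/N$. For $b\in\mathbb R^d$, put $M=\max_j(b_j+\sum_i\zeta_{ij})$.*

*(a) The event $|M-\mathbb EM|>\eta s_N(h)$ is rare.*

*(b) Define $M'$ from the same $b$ and from vectors $\zeta_i'$ obeying the same conditions. Suppose the covariance matrices of $\zeta_1$ and $\zeta_1'$ differ entrywise by at most $\delta u/N$, where $1/\log N\le\delta\le1$. Then $|\mathbb EM-\mathbb EM'|\le C\sqrt\delta\,s$.*

*Proof.* For $0<\lambda\le1/u$, let $F(z)=\lambda^{-1}\log\sum_je^{\lambda(b_j+z_j)}$. This differs from $\max_j(b_j+z_j)$ by at most $C\lambda^{-1}\log N$. Let $\pi(z)$ be the probability vector proportional to $(e^{\lambda(b_j+z_j)})_j$.

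The first three derivatives of $t\mapsto F(z+t\zeta_1)$ are the mean, $\lambda$ times the variance, and $\lambda^2$ times the third central moment of $j\mapsto\zeta_{1j}$ under $\pi(z+t\zeta_1)$. Since $\lambda u\le1$, we have $\pi_j(z+t\zeta_1)\le C\pi_j(z)$ for $0\le t\le1$. In particular,
$$|F(z+\zeta_1)-F(z)|\le C\sum_j\pi_j(z)|\zeta_{1j}|.$$
For each fixed $z$, the right side is at most $Cu$ and has second moment at most $Cu/N$. Hence the Doob martingale of $F(\sum_i\zeta_i)$ has increments bounded by $Cu$, and its conditional variances sum to at most $Cu$. Freedman's inequality [10] bounds the probability of a deviation $t$ by $2\exp\{-t^2/(Cu+Cut)\}$. Take $\lambda=1/u$ and $t=\eta s_N(h)/2$. The smoothing error is $O(s^2)=o(t)$ and the probability is at most $2e^{-c\eta^2\log N}$, which gives (a).

For (b), take the two sequences independent, replace $\zeta_i$ by $\zeta_i'$ one index at a time, and expand $F$ to third order. The first-order terms have mean zero. The expected second-order terms differ by at most $C\lambda\delta u/N$. The expected remainders are at most $C\lambda^2u^2/N$, by the comparison of the weights $\pi$ above. Thus
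$$|\mathbb EM-\mathbb EM'|\le C(\lambda^{-1}\log N+\lambda\delta u+\lambda^2u^2).$$
The choice $\lambda=\{\log N/(\delta u)\}^{1/2}$ is admissible and gives (b). $\square$

**Lemma 3** *Let $h,h'$ be grid points, $Z=Z_{N,h}$, and $b$ a bounded nonrandom Borel function vanishing outside a fixed compact set. The following hold outside a rare event, uniformly in $b$.*

*(a) If $H\ne0$ and $\sigma^2$ is bounded away from zero on a fixed cube $U$, then $\|b+Z\|_U\ge cs$.*

*(b) If $\sigma^2$ is continuous, then $\|K_{h'}*b+Z\|\le A\|b+Z\|+o(s)$.*

*Proof.* (a) Choose $\lfloor cN^\theta\rfloor$ points $x_j$ whose windows are disjoint and contained in $U$. Write $Z(x_j)=\sum_i\zeta_{ij}$. The variances of the $\zeta_{1j}$ have exact order $u/N$, and their covariances are $O(N^{-2})=O(v(h)u/N)$.

Let the $\zeta'_{ij}$ be independent random signs multiplied by $(\mathrm{Var}\,\zeta_{1j})^{1/2}$, and put $Z_j'=\sum_i\zeta_{ij}'$. Apply Lemma 2(b), listing each coordinate with both signs. Together with the symmetry of $Z'$, it gives
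$$\mathbb E\max_j|b(x_j)+Z(x_j)|\ge\mathbb E\max_j|b(x_j)+Z_j'|-o(s)\ge\mathbb E\max_j|Z_j'|-o(s)\ge cs.$$
The last step is the usual lower bound for the maximum of independent Rademacher sums. Lemma 2(a) now proves (a).

(b) Divide a large fixed cube into cells of side $N^{-3}$, with centres $x_j$. Then $\|b+Z\|$ differs by $O(1/N)$ from
$$\max_{j,\pm}\Big\{\sup_{\text{cell }j}(\pm b)\pm Z(x_j)\Big\},$$
so Lemma 2 applies to it. The covariance of $YH_h(x-X)$ and $YH_h(x'-X)$ is
$$\int H_h(x-z)H_h(x'-z)\sigma^2(z)\,dz+O(1).$$
Shifting both points by $t\in[-N^{-\theta},N^{-\theta}]^p$ changes this by $o(1/v(h))$, because $\sigma^2$ is uniformly continuous. Changing the sign of $Z$ does not change its covariance. By Lemma 2(b), uniformly in such $t$,
$$\mathbb E\|\pm b(\cdot-t)+Z\|=\mathbb E\|b\pm Z(\cdot+t)\|=\mathbb E\|b+Z\|+o(s).$$
Now write
$$K_{h'}*b+Z=\int\frac{|K_{h'}(t)|}A\big\{A\,\mathrm{sgn}(K_{h'}(t))\,b(\cdot-t)+Z\big\}\,dt.$$
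Jensen's inequality gives $\|b\|\le\mathbb E\|b+Z\|$, and therefore
$$\mathbb E\|K_{h'}*b+Z\|\le(A-1)\|b\|+\mathbb E\|b+Z\|+o(s)\le A\,\mathbb E\|b+Z\|+o(s).$$
Lemma 2(a), applied to both suprema, removes the expectations. $\square$

### 4.2. Proof of Theorem 2.1

By (2.2), whatever the values of the $T_{hh'}$,
$$\rho_h+\rho_{h'}\ge|g_h(x_{hh'})-T_{hh'}|+|g_{h'}(x_{hh'})-T_{hh'}|\ge\|g_h-g_{h'}\|.$$
It follows that $\|\tilde g-g_h\|\le\rho_h$ for every $h\in\mathcal G_n$. The set $\{\hat r_{n,h}(x):h\in\mathcal H_n\}$ is a compact interval, and projecting $\tilde g(x)$ onto it does not increase the distance to any of its points. Hence, for $h\in\mathcal G_n$,
$$\|g_{\hat h_n}-g_h\|\le2\rho_h,\qquad\|\hat r_n^{\rm loc}-\hat r_{n,h}\|\le\rho_h+\|g_h-\hat r_{n,h}\|.\tag{4.1}$$

We next bound the radii. Let $R_{hh'}=(K_h+K_{h'}-K_h*K_{h'})*r$. Condition on the first $N$ observations and apply Bernstein's inequality to (2.1). Outside a rare event,
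$$|T_{hh'}-R_{hh'}(x_{hh'})|\le C\Big\{\frac{\eta^{-1}}{\eta N\min(v(h),v(h'))}\Big\}^{1/2}\le\eta\{s_n(h)+s_n(h')\}.$$
On the other hand,
$$g_h-r=b_h+Z_{N,h},\qquad g_h-R_{hh'}=K_{h'}*b_h+Z_{N,h}.$$
Lemma 3(b) therefore gives
$$|g_h(x_{hh'})-T_{hh'}|\le A\|g_h-r\|+o(s)+\eta s_n(h').$$
The last term is removed by the subtraction in (2.2), so $\rho_h\le A\|g_h-r\|+o(s)$.

Lemma 3(a) gives $s\le C\|g_h-r\|$, and Lemma 1 gives $\|g_h-\hat r_{n,h}\|=o(s)$. Thus, almost surely and uniformly over $\mathcal G_n$,
$$s\le CL_n(h),\qquad\|g_h-\hat r_{n,h}\|=o(L_n(h)),\qquad\rho_h\le(A+o(1))L_n(h).\tag{4.2}$$
Use (4.1) at a minimizer of $L_n$, and (4.2) at that minimizer and at $\hat h_n$. Both inequalities of the theorem follow.

To pass from $\mathcal G_n$ to $\mathcal H_n$, we use a standard smoothing estimate.

**Lemma 4** *Under (K.1–2), $\|\partial_iK^{*j}\|_1\le Cj^{-1/2}$ for $j\ge1$.*

*Proof.* Write $K=\alpha G+(1-\alpha)G_1$, where $0<\alpha<1$, $G$ and $G_1$ are densities, and $G$ is the square of a smooth compactly supported function. Then $G$ has finite Fisher information. The score of $G^{*B}$ is a conditional expectation of the average of $B$ independent centred scores, so $\|\partial_iG^{*B}\|_1\le CB^{-1/2}$.

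Now $K^{*(j-1)}$ is a mixture of convolutions containing $G^{*B}$, with $B$ binomial$(j-1,\alpha)$. When $B=0$, differentiate the remaining factor $K$. This gives $\|\partial_iK^{*j}\|_1\le C\,\mathbb E(1+B)^{-1/2}\le Cj^{-1/2}$. $\square$

Assume (K.2), let $h\in\mathcal H_n$, and put $D=K_{\bar h}-K_h$. This function is even, has integral zero, and satisfies $\|D\|_1\le C(\log n)^{-2}$. By Lemma 4, the second derivatives of $K^{*j}$ have $L_1$ norm at most $C/j$ for $j\ge2$. After rescaling by $h$, Taylor's formula gives $\|D*K_h^{*j}\|_1\le C\|D\|_1/(j+1)$ for all $j\ge0$. Since $r=K_h^{*n}*r-\sum_{j=0}^{n-1}K_h^{*j}*b_h$,
$$\|D*r\|\le C(\log n)^{-2}\big(\|b_h\|\log n+1/n\big).$$
By Lemma 1, $\|b_h\|\le L_n(h)+Cs$ and $\|Z_{n,h}-Z_{n,\bar h}\|=o(s)$. Hence $L_n(\bar h)\le L_n(h)+o(L_n(h)+s)$. As $s\le CL_n(\bar h)$, we get $L_n(\bar h)\le(1+o(1))L_n(h)$, which completes the proof. $\square$

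### 4.3. Proofs of Theorem 2.2 and Corollary 2.1

We first explain how examples depending on $n$ yield a single distribution. Let $\mathcal O\subset\mathcal M_\beta$ be open. Fix a procedure and a number $\gamma>0$. Let $B_n(\psi)$ be the event that its error strictly exceeds $\gamma L_n^*$, both being computed at the parameter $\psi$.

**Lemma 5** *Let $q$ be fixed. Suppose that, for every smooth $\psi_0\in\mathcal O$ and all large $n$, there are finite sets $\Psi_1,\dots,\Psi_q\subset\mathcal O$ and a partition $E_1,\dots,E_q$ of the space of $n$-samples such that, as $n\to\infty$:*

*(i) the sets $\Psi_j$ shrink to $\psi_0$ in $\mathcal C^\beta$;*

*(ii) the total variation distances between the uniform mixtures $\bar P_j$ of the sample laws over $\Psi_j$ tend to zero;*

*(iii) $\max_j\max_{\psi\in\Psi_j}\mathbb P_\psi(E_j\setminus B_n(\psi))\to0$.*

*Then, for generic $\psi\in\mathcal O$, the events $B_n(\psi)$ almost surely occur infinitely often.*

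*Proof.* Put $\Phi_l(\psi)=\mathbb P_\psi(\bigcup_{n\ge l}B_n(\psi))$. Given $\psi_0$, there is an event $E$, depending on finitely many observations, on which one of the defining inequalities holds with a fixed positive margin, and with $\mathbb P_{\psi_0}(E)$ as close as we wish to $\Phi_l(\psi_0)$. For $\psi$ near $\psi_0$, we have $E\subset\bigcup_{n\ge l}B_n(\psi)$, and $\mathbb P_\psi(E)$ is near $\mathbb P_{\psi_0}(E)$. So $\Phi_l$ is lower semicontinuous.

Let $\psi_0$ be smooth. For each large $n$, some $j$ satisfies $\bar P_1(E_j\setminus E)\ge(1-\bar P_1(E))/q$. By (i) and (ii), some $\psi\in\Psi_j$ then has
$$\mathbb P_\psi(E\cup E_j)\ge\mathbb P_{\psi_0}(E)+\{1-\mathbb P_{\psi_0}(E)\}/q-o(1).$$
By (iii), the same lower bound holds for $\Phi_l(\psi)$.

Smooth functions are dense, so the supremum $\alpha$ of $\Phi_l$ over any nonempty open set satisfies $\alpha\ge\alpha+(1-\alpha)/q$. Hence $\alpha=1$, and the sets $\{\Phi_l>1-1/l\}$ are open and dense. Their intersection is a dense $G_\delta$ by Baire's theorem. On it every $\Phi_l$ equals one, since $\Phi_l$ is nonincreasing in $l$. $\square$

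*Common setting for Theorem 2.2.* Fix a smooth $\psi_0$ and put $\tau=n^{-\theta/4}$. We use parameters $\psi_0+\tau y/f_0$. The functions $y$ will be smooth, uniformly bounded, and supported in a fixed compact set where $f_0>0$, with $\|y\|_1\to0$ and gradient $O(n^{0.6})$. Condition (i) of Lemma 5 then holds.

Over $\mathcal H_n$, the bias due to $\psi_0$ is $O(n^{-\theta})=o(\tau)$, and the noise is $o(\tau)$ by Lemma 1. Therefore, with probability tending to one,
$$L_n(h)=c_0\tau\{\|y-K_h*y\|+o(1)\}\quad\text{uniformly over }\mathcal H_n.\tag{4.3}$$
Here $c_0=1$ in the binary model and $c_0=1/\int(1+\psi_0)f_0$ in the density model. The functions $y$ that we compare will differ only on a set of measure $O(n^{-1.2})$. Their sample laws are then at total variation distance $O(n^{-0.2})$, which gives condition (ii).

We may assume $f_0(0)>0$. Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Let $\chi_0:\mathbb R^p\to[0,1]$ be smooth, equal to one near the origin, with small fixed support. Bandwidth coordinates specified below are rounded down to the lattice, so that the bandwidths belong to $\mathcal G_n$.

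*Proof of (i).* Fix $\epsilon>0$. Mollify a near-optimal function in the definition of $\kappa(K)$ and multiply it by a slowly varying cutoff. This gives a smooth compactly supported $w$ with
$$\|w\|\le1,\qquad\|w-K*w\|\le1+\epsilon,\qquad K*w(0)\ge\kappa(K)-\epsilon.$$
Choose $R$ so that $w$ and $K*w$ vanish outside $[-R,R]^p$. Let $h=(n^{-0.6},n^{-\theta},\dots,n^{-\theta})$, and let $h'$ be obtained by exchanging the first two coordinates. Put
$$W=w(\cdot/h),\qquad W'=w(\cdot/h'),\qquad\chi(x)=\chi_0(x)\,\phi\Big(\frac{x_1}{Rh_1}\Big)\phi\Big(\frac{x_2}{Rh_1}\Big),$$
$$y_1=(1-\chi)(W-W')+\chi\,(K_h*W+1),\qquad y_2=(1-\chi)(W-W')-\chi\,(K_{h'}*W'+1).$$

The bounded function $y_1-W$ is supported where $|x_2|\le2Rh_1=o(h_2)$. Hence $K_h*y_1=K_h*W+o(1)$, and
$$y_1-K_h*y_1=(1-\chi)(W-K_h*W-W')+\chi+o(1).$$
Wherever $\chi<1$, at least one of $W-K_h*W$ and $W'$ vanishes. So $\|y_1-K_h*y_1\|\le1+\epsilon+o(1)$. The same holds for $y_2$ and $h'$. By (4.3), under either parameter, $L_n^*\le c_0\tau(1+2\epsilon)$ with probability tending to one.

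However, $y_1(0)-y_2(0)\ge2(1+\kappa(K)-\epsilon)$. Let $E_1$ be the event that $\tilde r_n(0)$ is closer to the second target value than to the first, and let $E_2$ be its complement. Under parameter $j$, the error on $E_j$ is at least $c_0\tau(1+\kappa(K)-2\epsilon)$. Thus Lemma 5 applies for every $\gamma<1+\kappa(K)$. Intersecting the generic sets along a sequence of such $\gamma$ proves (i). $\square$

*Proof of (ii).* Define the ridges $R_i^a(x)=\phi(n^ax_i)$, $i=1,2$, and write $h_i=n^{-\alpha_i}$. Uniformly in $x$ and $h$,
$$K_h*R_i^a=R_i^a+o(1)\ \text{ if }\alpha_i\ge a+0.01,\qquad K_h*R_i^a=o(1)\ \text{ if }\alpha_i\le a-0.01.\tag{4.4}$$
Every $h\in\mathcal H_n$ has $\alpha_1+\alpha_2\le1$. Consequently, the spike $\Pi=R_1^{0.6}R_2^{0.6}$ satisfies $\|K_h*\Pi\|=O(n^{-0.2})$. Consider the three patterns
$$P_1=R_1^{0.55}-R_2^{0.15},\qquad P_2=R_2^{0.55}-R_1^{0.15},\qquad P_3=R_1^{0.25}+R_2^{0.25}.$$
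Choose $z_1,z_2,z_3$ so that the functions $\chi_0(\cdot-z_l)$ have disjoint supports inside $\{f_0>0\}$. With $c_1=c_2=2$ and $c_3=1$, put
$$y_j=\sum_{l=1}^3(\chi_0P_l)(\cdot-z_l)+c_j(\chi_0\Pi)(\cdot-z_j),\qquad j=1,2,3.$$
On bounded functions, multiplication by $\chi_0$ commutes with convolution by $K_h$ up to $o(1)$.

Let $h^1,h^2,h^3$ have exponents $(\alpha_1,\alpha_2)$ equal to $(0.6,\theta)$, $(\theta,0.6)$ and $(0.3,0.3)$, all other coordinates being $n^{-\theta}$. By (4.4), the residual $y_j-K_{h^j}*y_j$ is as follows, up to translation, the factor $\chi_0$ and an $o(1)$ term:

| | near $z_1$ | near $z_2$ | near $z_3$ |
|---|---|---|---|
| $j=1$ | $2\Pi-R_2^{0.15}$ | $R_2^{0.55}$ | $R_2^{0.25}$ |
| $j=2$ | $R_1^{0.55}$ | $2\Pi-R_1^{0.15}$ | $R_1^{0.25}$ |
| $j=3$ | $R_1^{0.55}$ | $R_2^{0.55}$ | $\Pi$ |

Every entry takes values in $[-1,1]$, because $R_i^{0.15}=1$ on the support of $\Pi$. So $L_n^*\le c_0\tau(1+o(1))$ with probability tending to one, under each of the three parameters.

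Now let $\alpha_1,\alpha_2$ be the exponents of $\tilde h_n$. Let $E_3$ be the event that both are at most $0.2$. Split its complement into $E_1$, where $\alpha_1\le\alpha_2$, and $E_2$, where $\alpha_1>\alpha_2$.

On $E_1$ we have $\alpha_1\le0.5$ and $\alpha_2>0.2$. Hence $K_{\tilde h_n}*y_1(z_1)=-1+o(1)$, whereas $y_1(z_1)=2$. The event $E_2$ is symmetric. On $E_3$, $K_{\tilde h_n}*y_3(z_3)=o(1)$, whereas $y_3(z_3)=3$. By (4.3), Lemma 5 applies with $q=3$ for every $\gamma<3$. $\square$

*Proof of Corollary 2.1.* Part (i) is immediate, since $\kappa(K)=A=1$.

For (ii), let $w_0$ equal $1$ on $[-t_0,t_0]$ and $-1$ elsewhere. The function $\Gamma(t)=\int_0^tK_0$ is nonnegative for $t\ge0$, at least $1/2$ for $t\ge t_0$, and equal to $1/2$ for $t\ge1$. We have
$$K_0*w_0(t)=2\{\Gamma(t+t_0)-\Gamma(t-t_0)\}-1.$$
This is nonnegative for $0\le t\le t_0$, and nonpositive for $t\ge t_0$ because $2t_0\ge1$. So $w(x)=\prod_iw_0(x_i)$ satisfies $|w|=1$ and $0\le w\cdot(K*w)\le A\le2$. Hence $\|w-K*w\|\le1$. Since $K*w(0)=A$, we obtain $\kappa(K)=A$. $\square$

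### 4.4. Proof of Theorem 3.1

From now on, $Z_{l,h}$ is formed with the responses $\varepsilon_i=(Y_i-m(X_i))\mathbb 1\{X_i\in J'\}$, and $b_h=K_h*m-m$. Put
$$\omega(x,t)=\inf_{\ell\text{ affine}}\|m-\ell\|_{[x-t,x+t]},\qquad\Omega_h(U)=\sup_{x\in U}\omega(x,4h).$$

**Lemma 6** *With probability at least $1-Cn^{-2}$, the following hold for $l\in\{N,n\}$, $h\in\mathcal H_n$ and $x\in J$. The bounds depend on the distribution only through $f$ and the bound on $|Y|$.*

*(a) $\hat m_{l,h}(x)=K_h*m(x)+Z_{l,h}(x)/f(x)+o(\omega(x,2h)+s)$.*

*(b) For affine $\ell$ and $x'\in J$ with $|x'-x|\le\eta h$,*
$$|(\hat m_{l,h}-\ell)(x')-(\hat m_{l,h}-\ell)(x)|\le C\eta\big(\|m-\ell\|_{[x-2h,x+2h]}+s\big).$$

*(c) For fixed compact intervals $U\subset\mathrm{int}\,V$ with $V\subset J$, $\ \Omega_h(U)\le C(\|\hat m_{l,h}-m\|_V+s)$.*

*Proof.* Put $p_i=(1,(X_i-x)/h)^T$ and $S(x)=l^{-1}\sum_{i\le l}p_ip_i^TK_h(X_i-x)$. Since the estimator reproduces affine functions,
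$$\hat m_{l,h}(x)-\ell(x)=(1,0)\,S(x)^{-1}\frac1l\sum_{i\le l}\{\varepsilon_i+(m-\ell)(X_i)\}\,p_iK_h(X_i-x).\tag{4.5}$$
Let $\mu_2=\int t^2K(t)\,dt$. By Lemma 1 and the continuity of $f$, we have $S(x)=f(x)\,\mathrm{diag}(1,\mu_2)+o(1)$, and each window $[x-2h,x+2h]$ contains at most $Clh$ design points.

By Lemma 1 again, the $\varepsilon_i$ contribute $Z_{l,h}(x)/f(x)+o(s)$ to (4.5). For fixed $(x,h)$, take $\ell$ optimal for $\omega(x,h)$. Bernstein's inequality shows that the other terms contribute $K_h*(m-\ell)(x)+o(\omega(x,h))$, with failure probability below any prescribed power of $1/n$. As $K_h*\ell=\ell$, this proves (a) on a polynomial grid of pairs $(x,h)$, with $\omega(x,h)$ in the remainder. Polynomial Lipschitz bounds and the continuity of $f$ extend it to all pairs, with $\omega(x,2h)$.

For (b), move $x$ by at most $\eta h$ in (4.5). Then $S^{-1}$ changes by $O(\eta)$. The sum involving the $\varepsilon_i$ is $O(s)$ and changes by $O(\eta s)$, by Lemma 1. The other sum is $O(\|m-\ell\|_{[x-2h,x+2h]})$ and changes by at most $C\eta$ times this norm, because $K$ is Lipschitz.

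Part (c) rests on a strong converse inequality in the sense of Ditzian and Ivanov [7], which we prove in the form needed. Rescale so that $h=1$. Let $j\ge3$ and $\tilde m=K^{*j}*m$, and let $U^+$ be the $(j+5)$-neighbourhood of $U$. The kernel $(K*K)''$ annihilates affine functions. Hence, by Lemma 4, within distance 5 of $U$,
$$|\tilde m'''|\le Cj^{-1/2}\Omega_1(U^+),\qquad|\tilde m-m|\le j\|b_1\|_{U^+}.$$
Taylor's formula gives $K^{*j}*b_1=K*\tilde m-\tilde m=\frac12\mu_2\tilde m''+O(\sup|\tilde m'''|)$, which bounds $\tilde m''$ within distance 4 of $U$. Approximating $m$ by a tangent line of $\tilde m$, we find
$$\Omega_1(U)\le(j+C)\|b_1\|_{U^+}+Cj^{-1/2}\Omega_1(U^+).$$
Fix $j$ with $Cj^{-1/2}\le1/4$, undo the scaling, and bound $b_h$ by means of (a). As long as $U^+\subset V$, this gives
$$\Omega_h(U)\le C(\|\hat m_{l,h}-m\|_V+s)+\tfrac12\Omega_h(U^+).$$
Iterate $\lceil\log_2n\rceil$ times. The total enlargement is $O(h\log n)=o(1)$, and the final remainder is $O(1/n)=O(s)$. $\square$

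We now prove the theorem. All the statements below hold almost surely for large $n$.

The kernel $K_h-K_{\bar h}$ annihilates affine functions and has $L_1$ norm $o(1)$. So Lemmas 1 and 6(a) give, for $h\in\mathcal H_n$ and $U\subset J$,
$$\|\hat m_{n,h}-g_{\bar h}\|_U=o(\Omega_h(U)+s).\tag{4.6}$$
For $h\in\mathcal G_n$, Lemma 3(a) with $b=fb_h\mathbb 1_I$ gives $\|b_h+Z_{N,h}/f\|_I\ge cs$. Combined with Lemma 6(a) and (c), this yields
$$\Omega_h(I)+s\le C\|g_h-m\|_{I_1},\qquad h\in\mathcal G_n.\tag{4.7}$$
For $h\in\mathcal H_n$, Lemma 6(c) gives $\Omega_h(I_1)\le C(L_n(h)+s)$. Applying (4.7) at $\bar h$ and then (4.6), we get $s\le CL_n(h)+o(s)$. Consequently,
$$\Omega_h(I_1)+s\le CL_n(h),\qquad h\in\mathcal H_n.\tag{4.8}$$

Consider (3.1) for a pair $h<h'$. Outside a rare event, $Q$ contains at least $c\eta^2Nh$ validation points and, by Hoeffding's inequality, the average of their $\varepsilon_i$ is at most $C\eta^2s_n(h)$ in absolute value. Apply Lemma 6(b) to $g_h$ and $g_{h'}$ with the same $\ell$. It shows that $g_h-g_{h'}$ oscillates on $Q$ by at most $C\eta\{\omega(x_{hh'},2h')+s_n(h)\}$. Therefore
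$$|g_h(x_{hh'})-T_{hh'}|\le\|g_h-m\|_{I_1}+C\eta s_n(h),$$
$$|g_{h'}(x_{hh'})-T_{hh'}|\le\|g_{h'}-m\|_{I_1}+C\eta\,\omega(x_{hh'},2h')+C\eta s_n(h).$$
The last term of the second bound is removed by the subtraction in (2.2). With (4.6) and (4.8), we obtain, uniformly over $h\in\mathcal H_n$,
$$\|g_{\bar h}-\hat m_{n,h}\|_{I_1}=o(L_n(h)),\qquad\rho_{\bar h}\le\|g_{\bar h}-m\|_{I_1}+o(\Omega_h(I_1)+s)\le(1+o(1))L_n(h).$$
The argument leading to (4.1) now gives
$$\|\hat m_n^{\rm loc}-m\|_{I_1}\le(2+o(1))L_n^*,\qquad\|g_{\hat h_n}-m\|_{I_1}\le(3+o(1))L_n^*.$$
Finally, (4.6) and (4.7) give $\|\hat m_{n,\hat h_n}-m\|_I\le(1+o(1))\|g_{\hat h_n}-m\|_{I_1}$. $\square$

### 4.5. Proof of Theorem 3.2

We hide a bump at an unknown location, as in Korostelev's minimax lower bound [16], but shape it so that the oracle halves the resulting error.

*The shape of the bump.* Symmetry and log-concavity give $K(x/2+t)K(x/2-t)\ge K(x)K(2t)$. Integrating in $t$, we get $K*K\ge K/2$, and in particular $K(0)\le2\|K\|_2^2$. Since also $K*K\le\|K\|_2^2$, we have $\|K-K*K\|\le\|K\|_2^2$. Thus $w_0=K/\|K\|_2^2$ satisfies
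$$K*w_0(0)=1,\qquad\|w_0-K*w_0\|\le1,\qquad\|K\|_2\|w_0\|_2=1.$$

Fix $\epsilon>0$ and mollify $w_0$ slightly to obtain $w_1$. Replace $w_1$ by $(1-\chi)w_1+\chi(K*w_1+1)$, where $\chi$ is a sufficiently narrow smooth bump with $0\le\chi\le\chi(0)=1$. Then multiply by a constant slightly below one. This produces a smooth compactly supported $w$ with
$$w(0)\ge2-\epsilon,\qquad\|w-K*w\|\le1,\qquad a:=\|K\|_2^2\|w\|_2^2<1.$$

*The alternatives.* Let $m_0\in\mathcal O$ be smooth, and let $x_0$ be a zero of $m_0$ in the interior of $I$. Write $f_0$ for the constant value of $f$ on $J'$. Choose $\alpha\in(1/5,1/2)$ with $\alpha<1/(2\beta+1)$, and put
$$h=n^{-\alpha},\qquad\tau=\Big\{\frac{2\|K\|_2^2\log(1/h)}{nhf_0}\Big\}^{1/2}.$$
This $\tau$ is the exact size of the uniform deviation in Theorem 3.1 of [1]. Define
$$m_j=m_0+\tau w\big((\cdot-x_j)/h\big),\qquad j=1,\dots,d,$$
where the perturbations have disjoint supports within distance $1/\log n$ of $x_0$, and $d=h^{-1+o(1)}$. They tend to zero in $\mathcal C^\beta$, because $\tau h^{-\beta}\to0$. We check Lemma 5 with $\Psi_1=\{m_0\}$ and $\Psi_2=\{m_1,\dots,m_d\}$.

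*The bump cannot be detected.* The likelihood ratio $\Lambda_j$ of $m_j$ to $m_0$ is a product of $n$ independent copies of $1+\xi$, where $\xi=Y(m_j-m_0)(X)/(1+Ym_0(X))$. Under $m_0$, the variable $\xi$ is centred and uniformly $o(1)$, and
$$n\mathbb E\xi^2=nf_0\int\frac{(m_j-m_0)^2}{1-m_0^2}=(2a+o(1))\log d.$$
Choose $t\in(0,1]$ with $(1+t)a<1$. Taylor's formula gives $\mathbb E\Lambda_j^{1+t}\le d^{\,t(1+t)a+o(1)}$.

Given the design, the $\Lambda_j$ are independent with mean one. For independent centred variables $V_j$, the von Bahr–Esseen inequality [21] states that $\mathbb E|\sum_jV_j|^{1+t}\le2\sum_j\mathbb E|V_j|^{1+t}$. Applied conditionally on the design, it yields
$$\mathbb E\Big|\frac1d\sum_j\Lambda_j-1\Big|^{1+t}\le Cd^{-t+t(1+t)a+o(1)}\to0.$$
This is condition (ii).

*The error of the oracle.* Under $m_0$, Lemma 6(a) at bandwidth $n^{-1/5}$ gives $L_n^*=O(n^{-2/5}\sqrt{\log n})=o(\tau)$ with probability tending to one.

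Under $m_j$, we have $\Omega_h(J)=O(\tau)$ and $h^2=o(\tau)$. So, with probability tending to one uniformly in $j$,
$$\hat m_{n,h}-m_j=\tau\,(K*w-w)\big((\cdot-x_j)/h\big)+Z_{n,h}/f_0+o(\tau)\quad\text{on }J.$$
Since $\mathrm{Var}[Y|X]\le1$, Bernstein's inequality gives $\mathbb P(|Z_{n,h}(x)|/f_0>\lambda\tau)\le2h^{\lambda^2+o(1)}$ for each fixed $\lambda>0$. Use this on a grid of mesh $\eta h$, together with the increment bound of Lemma 1. With probability tending to one, $|Z_{n,h}|/f_0$ is then at most $(1+\epsilon)\tau$ on $J$, and at most $\epsilon\tau$ on the interval of length $O(h)$ that supports the first term. Hence $L_n^*\le(1+2\epsilon)\tau$ with probability tending to one, uniformly in $j$.

*Conclusion.* Let $E_1=\{\|\tilde m_n-m_0\|_I>\epsilon\tau\}$, and let $E_2$ be its complement. Under $m_0$, the error on $E_1$ exceeds $\epsilon\tau$, while the oracle error is $o(\tau)$. Under $m_j$, the error on $E_2$ is at least $(2-2\epsilon)\tau$, as one sees at $x_j$, while the oracle error is at most $(1+2\epsilon)\tau$. Since $\epsilon$ is arbitrary, Lemma 5 applies for every $\gamma<2$, and the theorem follows. $\square$
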